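# On separable conditions for stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean–risk models compare statistics computed from each random outcome separately. We determine when finitely many such comparisons can decide a dominance relation on a fixed finite probability space with at least three scenarios. We consider all relations that are generated by nondecreasing concave utility functions on the real line, not all constant, and are invariant under changes of location and scale. The statistics and the rule combining the comparisons may be arbitrary. Such a test exists only for second degree dominance and for a one-parameter family joining it to the comparison of means. In particular, none exists for any degree above two. The same relations are the only ones for which finitely many consistent concave mean–risk functionals generate all efficient solutions of all convex problems. We also find the exact number of criteria needed for these exceptional relations. For integer degrees above two and outcomes in $[0,1]$, the least error of $n$ consistent criteria is of order $n^{-2}$.

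**Key words.** decisions under risk – stochastic dominance – mean–risk models – multiple criteria optimization – order dimension

## 1. Introduction

A convenient way to choose between random outcomes is to summarize each of them by a few numbers and to compare these numbers. Mean–risk models proceed in this way. Stochastic dominance asks instead for the unanimous verdict of infinitely many expected utility maximizers. For a real $\kappa\ge1$, dominance of degree $\kappa+1$ is defined by [7]

$$X\succeq_{(\kappa+1)}Y\iff F_X^{(\kappa+1)}(\eta)\le F_Y^{(\kappa+1)}(\eta)\ \text{ for all }\eta\in\mathbb R,\qquad F_X^{(\kappa+1)}(\eta)=\frac{\mathbb E(\eta-X)_+^\kappa}{\Gamma(\kappa+1)}.$$

Ogryczak and Ruszczyński [18] connected the two approaches. With $\mu_X=\mathbb EX$ and $\bar\delta_X^{(k)}=\|(\mu_X-X)_+\|_k$, they proved for every integer $k\ge1$ that

$$X\succeq_{(k+1)}Y\ \Longrightarrow\ \mu_X-\bar\delta_X^{(k)}\ge\mu_Y-\bar\delta_Y^{(k)}.\tag{1}$$

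It follows that unique maximizers of these functionals, and of their convex combinations, are efficient. They also derived a sharper inequality, but regarded its lack of *separability* as a drawback: in (1) each side depends on one outcome only. Further necessary conditions based on moments can be found in [8].

This leaves the converse questions open. Can (1) be completed to a finite list of separable conditions that decides dominance? Can finitely many mean–risk functionals produce every efficient solution? We ask these questions in the setting most favorable to a positive answer, and the one used in computation: there are finitely many scenarios, and the conditions may be tailored to their probabilities.

For the second degree the answer is positive, because finitely many values of the absolute Lorenz curve suffice [10,19]. The least number of criteria for majorization, which corresponds to equal probabilities, is given in [9]. For higher degrees, particular kinds of statistics are known to be inadequate: moments [3], and linear or rank-dependent functionals of the ordered outcomes [14,22]. Higher degree dominance can be described by a continuum of coherent risk measures, and for a given pair of outcomes it can be verified at finitely many test points [13,20]. These points, however, are computed from both outcomes together. As far as we know, no earlier result excludes a better choice of finitely many statistics on a fixed scenario space.

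We shall answer both questions for every risk-averse expected utility dominance relation that does not depend on the origin and the unit of measurement. With three or more scenarios, a finite separable test exists if and only if the relation compares the quantities

$$\gamma\mu_X-(1-\gamma)F_X^{(2)}(\eta),\qquad\eta\in\mathbb R,\tag{2}$$

for a fixed $\gamma\in[0,1]$. The statistics in the test need not be monotone, continuous or even measurable, and their comparisons may be combined by any logical rule. For consistent concave functionals, the question about efficient solutions has the same answer.

Section 2 introduces the relations considered. In Sect. 3 we derive a necessary condition for separability by counting incidences of points and lines, and Sect. 4 contains the classification. Section 5 is devoted to the number of criteria in exact and approximate models, and Sect. 6 to efficient solutions.

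## 2. Dominance relations

Let $\Omega=\{1,\dots,N\}$ be a set of scenarios with probabilities $p_i>0$. Outcomes are vectors $X=(x_1,\dots,x_N)$, and real numbers are identified with constant outcomes.

**Definition 1.** A relation $\succeq$ between outcomes is *admissible* if

(i) there is a family $\mathcal U$ of nondecreasing concave functions $u:\mathbb R\to\mathbb R$, not all constant, such that $X\succeq Y$ if and only if $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all $u\in\mathcal U$;

(ii) $X\succeq Y$ implies $aX+b\succeq aY+b$ for all $a>0$ and $b\in\mathbb R$.

Axioms leading to representations by families of utilities are studied in [5]. By (ii), adding the functions $x\mapsto u(ax+b)$ to $\mathcal U$ does not change the relation. We always assume that this has been done. We write $u'$ for the right derivative and frequently use the bounds

$$(y-x)u'(y)\le u(y)-u(x)\le(y-x)u'(x),\qquad x\le y.\tag{3}$$

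All relations $\succeq_{(\kappa+1)}$, $\kappa\ge1$, are admissible. So are the relations generated by all increasing concave exponential utilities, and by all increasing concave utilities with decreasing absolute risk aversion (DARA).

For $\gamma\in[0,1]$ we write $X\succeq^\gamma Y$ if (2) is at least as large for $X$ as for $Y$, for every $\eta$. This relation is admissible, being generated by the translates of $\min(x,\gamma x)$. We say that it is of *second degree type*. For $\gamma=0$ it is $\succeq_{(2)}$, and for $\gamma=1$ it compares means. The intermediate relations bound the ratio of marginal utilities, as in the theory of almost dominance [15,16].

We shall describe the remaining relations by two properties of $\mathcal U$:

**(A)** For all $x<y$ and $\varepsilon>0$ there is $u\in\mathcal U$ with $u'(y)<\varepsilon u'(x)$.

**(B)** For every $\theta>0$ there is $\delta\in(0,1)$ such that

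$$u'(-\delta)\le\max\big(\theta u'(-1),\,u'(\delta)/\delta\big)\quad\text{for all }u\in\mathcal U.$$

Informally, marginal utility may fall by an arbitrarily large factor, but it cannot drop to zero abruptly.

**Proposition 1.** *If an admissible relation is not of second degree type, then $\mathcal U$ satisfies (A) and (B).*

*Proof.* Define

$$\gamma=\inf\{u'(y)/u'(x):\ u\in\mathcal U,\ x<y,\ u'(x)>0\}.$$

We first show that $X\succeq^\gamma Y$ implies $X\succeq Y$. If $\gamma=1$, all utilities are affine and this is clear. Let $\gamma<1$ and $d=\mu_X-\mu_Y$. Taking $\eta$ large in (2) gives $d\ge0$. Let $\eta_0<\dots<\eta_m$, $m\ge1$, include all values of $X$ and $Y$, and let $s_1\ge\dots\ge s_m$ be the slopes of the successive chords of $u\in\mathcal U$. By (3), $s_m\ge\gamma s_1$. Therefore

$$\mathbb Eu(X)-\mathbb Eu(Y)=s_md-\sum_{i=1}^{m-1}(s_i-s_{i+1})\big(F^{(2)}_X(\eta_i)-F^{(2)}_Y(\eta_i)\big)\ge\frac{s_m-\gamma s_1}{1-\gamma}\,d\ge0.$$

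Suppose that $\gamma>0$. Every nonconstant $u\in\mathcal U$ then has finite positive limiting slopes $s_-$ at $-\infty$ and $s_+$ at $+\infty$, and the infimum of $s_+/s_-$ is $\gamma$. As $a\to\infty$,

$$u(ax)/a\to\min(s_-x,s_+x).$$

Applying this to $X-\eta$ and $Y-\eta$, we see that $X\succeq Y$ implies $X\succeq^\gamma Y$. The two relations would then coincide. Hence $\gamma=0$, which gives (A) after an affine substitution.

Suppose that (B) fails for some $\theta$. For each $j\ge2$ choose a function $u_j$ violating it with $\delta=1/j$, and normalize it so that $u_j(0)=0$ and $u_j'(-1/j)=1$. Its slope is at most $1/\theta$ on $[-1,\infty)$, at least $1$ on $[-1,-1/j]$, and at most $1/j$ on $[1/j,\infty)$. A subsequence converges locally uniformly on $[-1,\infty)$ to a concave function $v$. This function vanishes on $[0,\infty)$ and has a left derivative $s\in[1,1/\theta]$ at zero.

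If $X\succeq Y$, then $\mathbb Ev(a(X-\eta))\ge\mathbb Ev(a(Y-\eta))$ for each $\eta$ and all small $a>0$. Since $v(ax)/a\to s\min(x,0)$ as $a\downarrow0$, we obtain $X\succeq^0Y$. Thus $\succeq$ coincides with $\succeq^0$, a contradiction. □

**Proposition 2.** *Suppose that there is $q>0$ such that $(u')^q$ is convex for all $u\in\mathcal U$, and that some $u\in\mathcal U$ is not affine. Then (A) and (B) hold.*

*Proof.* A nonconstant, nonincreasing convex function tends to $\infty$ at $-\infty$. After an affine substitution this gives (A). Convexity of $v=(u')^q$ also yields

$$v(-\delta)\le2\delta v(-1)+v(\delta)\le\max\big(4\delta v(-1),\,2v(\delta)\big).$$

So (B) holds whenever $(4\delta)^{1/q}\le\theta$ and $2^{1/q}\le1/\delta$. □

Our main tool is the *margin* by which one outcome dominates another:

$$\varphi(X,Y)=\sup\{c\in\mathbb R:\ X\succeq Y+c\}.$$

**Proposition 3.** *For an admissible relation:*

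(i) *$\varphi$ is finite, $\varphi(Y,Y)=0$, and $X\succeq Y$ if and only if $\varphi(X,Y)\ge0$;*

(ii) *$\varphi(X+a,Y+b)=\varphi(X,Y)+a-b$ for all $a,b\in\mathbb R$;*

(iii) *$\varphi$ is continuous, nonincreasing in $Y$, and nondecreasing and concave in $X$.*

*Proof.* The set defining $\varphi$ is closed, contains $\min_i(x_i-y_i)$, and contains every number below any of its elements. It contains no $c>\max_i(x_i-y_i)$, because on any bounded interval some $u\in\mathcal U$ is strictly increasing. This proves (i). Assertion (ii) follows from invariance. Monotonicity is clear, and together with (ii) it makes $\varphi$ Lipschitz continuous. Finally, the hypograph of $\varphi(\cdot,Y)$ is $\{(X,c):X-c\succeq Y\}$, which is convex. □

In particular, every gradient of $\varphi(\cdot,Y)$ has nonnegative coordinates with sum one.

## 3. Necessary conditions for separability

**Definition 2.** A relation between elements $x$ of a set $\mathcal X$ and $y$ of a set $\mathcal Y$ is *$n$-separable* if there are functions $f_i:\mathcal X\to\mathbb R$ and $g_i:\mathcal Y\to\mathbb R$ such that its validity depends only on which of the inequalities

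$$f_i(x)\ge g_i(y),\qquad i=1,\dots,n,$$

hold. It is *separable* if it is $n$-separable for some $n\ge1$.

Nothing is assumed about the functions or about the rule applied to the $n$ answers. Pareto comparisons, lexicographic rules, majority voting among criteria and comparisons with indifference thresholds are all included. The notion is a variant of the Boolean dimension of ordered sets [17].

We need two technical results on the linear forms

$$\ell_j(\xi)=\xi_1+a_j\xi_2,\qquad\xi\in\mathbb R^2,\quad j=1,\dots,m,$$

where $a_1,\dots,a_m$ are distinct real numbers. Incidences in integer grids are known to limit the power of comparisons of the above kind [1,4]. Here the slopes $a_j$ will be imposed on us and may have no arithmetic structure. We therefore combine a sumset construction in the spirit of [12] with the block decomposition used in range searching [2].

**Lemma 1.** *There are a constant $C$ and arbitrarily large finite sets $P\subset\mathbb R^2$ such that $|\ell_j(P)|\le C|P|^{2/3}$ for all $j$.*

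*Proof.* Let $V_l\subset\mathbb R$ be the additive group generated by the monomials in $a_1,\dots,a_m$ of degree at most $l$. It is free abelian, of rank $r_l$ between $1$ and $(l+1)^m$. Hence $r_{l+1}\le\frac43r_l$ for some $l$.

Fix bases of $V_l$ and $V_{l+1}$. Let $P$ consist of the pairs of elements of $V_l$ with all coordinates in $\{1,\dots,K\}$, so that $|P|=K^{2r_l}$. Each $\ell_j$ is a homomorphism from $V_l\times V_l$ to $V_{l+1}$. Its values on $P$ therefore have integer coordinates of size $O(K)$, and $|\ell_j(P)|=O(K^{r_{l+1}})=O(|P|^{2/3})$ as $K\to\infty$. □

**Lemma 2.** *Suppose that for every finite set $P\subset\mathbb R^2$ and every finite set $H$ of pairs $(j,c)$ with $c\notin\ell_j(P)$, the relation $\ell_j(\xi)>c$ on $P\times H$ is $n$-separable. Then $m\le(4n)^n$.*

*Proof.* Take $P$ from Lemma 1 and let $M=|P|$. By a *line* we mean a set $\{\xi\in P:\ell_j(\xi)=c\}$ with $c\in\ell_j(P)$, labeled by $(j,c)$. There are $O(M^{2/3})$ lines. For each of them put $(j,c-\sigma)$ and $(j,c+\sigma)$ into $H$, with a sufficiently small $\sigma>0$. By assumption, there are functions $f_1,\dots,f_n$ on $P$ such that membership of $\xi$ in a given line is determined by comparing each $f_i(\xi)$ with two thresholds depending on the line.

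Let $L=4n$ and $b=\lceil M^{1/L}\rceil$. For each $i$, number the points $0,\dots,M-1$ in nondecreasing order of $f_i$. An *$i$-block of level $l$*, where $0\le l<L$, consists of the points whose numbers lie in an interval $[tb^l,(t+1)b^l)$ with $t$ an integer. A *cell* is an intersection of $n$ blocks, one for each $i$. Every point belongs to at most $L^n$ cells.

Given two thresholds for $f_i$, start from the partition of $P$ into at most $b$ blocks of the highest level. Whenever a block has points on both sides of a threshold, split it into blocks of the next lower level. At most two blocks are split at each level, and blocks of level zero are single points. We obtain at most $2Lb$ blocks, on each of which both comparisons have constant results. Intersecting these partitions for $i=1,\dots,n$, we represent each line as a union of at most $(2Lb)^n=O(M^{1/4})$ cells. Fix one such representation for every line.

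Suppose that $m>L^n$, and let $\xi\in P$. Each of the $m$ lines through $\xi$ uses a cell containing $\xi$, so two of them use the same cell. This cell lies in two lines of different directions, and hence equals $\{\xi\}$. Thus all $M$ single points occur among the cells used. Their total number is only $O(M^{2/3+1/4})$, which is a contradiction for large $M$. □

We can now bound the number of marginal trade-offs that a separable dominance relation may exhibit at one outcome.

**Theorem 1.** *Let $\succeq$ be admissible. Suppose that the functions $\varphi(\cdot,W_j)$, $j=1,\dots,m$, are differentiable at an outcome $X$, with pairwise different gradients. Then:*

(i) *if $\succeq$ is $n$-separable, then $m\le(4n)^n$;*

(ii) *there are outcomes $X_1,\dots,X_m,Y_1,\dots,Y_m$ such that $X_i\succeq Y_j$ if and only if $i\ne j$.*

*Proof.* Denote the gradients by $G^j$ and choose an outcome $V$ for which the numbers $a_j=\langle G^j,V\rangle$ are distinct. For $\varepsilon>0$ define

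$$X_\xi=X+\varepsilon(\xi_1+\xi_2V),\qquad Y_{j,c}=W_j+\varphi(X,W_j)+\varepsilon c.$$

By Proposition 3,

$$\varphi(X_\xi,Y_{j,c})=\varepsilon\big(\ell_j(\xi)-c\big)+o(\varepsilon).$$

Let $P$ and $H$ be as in Lemma 2. Since they are finite, for sufficiently small $\varepsilon$ we have

$$X_\xi\succeq Y_{j,c}\iff\ell_j(\xi)>c\qquad\text{on }P\times H.$$

Assertion (i) now follows from Lemma 2.

For (ii), take $\xi^i=(a_i^2,-2a_i)$ and $c_j=\sigma-a_j^2$, where $0<\sigma<(a_i-a_j)^2$ for all $i\neq j$. Then $\ell_j(\xi^i)-c_j=(a_i-a_j)^2-\sigma$, which is negative for $i=j$ and positive otherwise. □

## 4. Separable dominance relations

We begin with the relations of second degree type. Let $0<\alpha_1<\dots<\alpha_\nu=1$ be the distinct positive probabilities of events in $\Omega$. Thus $\nu=N$ for equally likely scenarios, and $\nu=2^N-1$ for generic probabilities.

Let $L_X(\alpha)$ be the integral of the quantile function of $X$ over $[0,\alpha]$. It is known [19] that

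$$L_X(\alpha)=\sup_{\eta}\big(\alpha\eta-F_X^{(2)}(\eta)\big),\qquad F_X^{(2)}(\eta)=\max_{0\le\alpha\le1}\big(\alpha\eta-L_X(\alpha)\big).\tag{4}$$

For $l=1,\dots,\nu$ define

$$\Lambda_l(X)=\gamma\mu_X+(1-\gamma)L_X(\alpha_l),\qquad w_l=\gamma+(1-\gamma)\alpha_l.$$

The next statement is a direct adaptation of the known result for $\gamma=0$.

**Proposition 4.** *$X\succeq^\gamma Y$ if and only if $\Lambda_l(X)\ge\Lambda_l(Y)$ for $l=1,\dots,\nu$.*

*Proof.* The case $\gamma=1$ is trivial. Otherwise put $c=\gamma(\mu_X-\mu_Y)/(1-\gamma)$. The relation means that $F_X^{(2)}\le F_Y^{(2)}+c$. By (4), this is equivalent to $L_X\ge L_Y-c$ on $[0,1]$. Both curves are affine between consecutive points of $0,\alpha_1,\dots,\alpha_\nu$. The inequality at $1$ says that $\mu_X\ge\mu_Y$, and so implies the inequality at $0$. □

For the other relations we shall use the third scenario of $Y$ to control the rate at which the first two scenarios of $X$ can be traded. Property (A) keeps this rate positive, and (B) allows it to be arbitrarily small.

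**Lemma 3.** *Let $N=3$, and let $\succeq$ be admissible, with $\mathcal U$ satisfying (A) and (B). There is an outcome $X$ at which the functions $\varphi(\cdot,Y)$, as $Y$ varies, have infinitely many different gradients.*

*Proof.* A finite concave function is differentiable almost everywhere [21, Thm. 25.5]. We can therefore choose $X$, with $x_1<x_2-1$ and $x_3>x_2+1$, at which $\varphi(\cdot,Y)$ is differentiable for all $Y\in\mathbb Q^3$. By Proposition 3(ii), differentiability is preserved when constants are added to $X$ or to $Y$. So we may assume that $x_1<-1$, $x_2=0$ and $x_3>1$.

Fix $\theta>0$ and take $\delta$ from (B). We first construct $Y$ such that $\varphi(X,Y)=0$ and

$$y_1<x_1,\qquad0<y_2<y_3<\delta,\qquad p_2y_2<p_3\delta(\delta-y_3).\tag{5}$$

Choose $y_2$ and $y_3$ satisfying these conditions. If $y_1=x_1$, then (3) gives

$$\mathbb Eu(X)-\mathbb Eu(Y)\le p_3(x_3-y_3)u'(y_3)-p_2y_2u'(y_2).$$

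By (A), this is negative for some $u$, so $\varphi(X,Y)<0$. If $y_1=x_1-p_2y_2/p_1$, then (3) gives $X\succeq Y$. By continuity, $\varphi(X,Y)=0$ for some $y_1<x_1$.

Now replace $Y$ by $Y'+\varphi(X,Y')$, where $Y'\in\mathbb Q^3$ is sufficiently close to $Y$. The margin is again zero, (5) still holds, and $\varphi(\cdot,Y)$ has a gradient $G$ at $X$. By concavity,

$$Z\succeq Y\ \Longrightarrow\ \langle G,Z-X\rangle\ge0.\tag{6}$$

Setting $Z=Y$ we get $G_2y_2\ge G_1(x_1-y_1)+G_3(x_3-y_3)$. Since $G$ is nonnegative and nonzero, $G_2>0$.

Next, let $Z=X+\varepsilon(\theta/p_1,-1/p_2,0)$, with $\varepsilon>0$ so small that

$$z_1\le-1,\qquad z_2\ge-\delta,\qquad p_2y_2+\varepsilon\le p_3\delta(\delta-y_3).$$

We claim that $Z\succeq Y$. Let $u\in\mathcal U$. If $u'(-\delta)\le\theta u'(-1)$, then

$$\mathbb Eu(Z)\ge\mathbb Eu(X)+\varepsilon\big(\theta u'(-1)-u'(-\delta)\big)\ge\mathbb Eu(X)\ge\mathbb Eu(Y).$$

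Otherwise (B) gives $u'(\delta)\ge\delta u'(-\delta)$. Omitting the nonnegative contribution of the first scenario, we obtain

$$\mathbb Eu(Z)-\mathbb Eu(Y)\ge p_3(\delta-y_3)u'(\delta)-(p_2y_2+\varepsilon)u'(-\delta)\ge0.$$

This proves the claim. By (6),

$$0<G_2\le\theta G_1p_2/p_1\le\theta p_2/p_1.$$

The outcome $X$ does not depend on $\theta$, and $\theta$ is arbitrary. Hence $G_2$ takes infinitely many values. □

The main result of the paper follows.

**Theorem 2.** *Let $N\ge3$. An admissible relation is separable if and only if it is of second degree type.*

*Proof.* Sufficiency is Proposition 4. If the relation is not of second degree type, then (A) and (B) hold by Proposition 1. Partition $\Omega$ into three nonempty events and restrict the relation to outcomes constant on each of them. This is an admissible relation on three scenarios, generated by the same family $\mathcal U$. By Lemma 3 and Theorem 1(i), it is not $n$-separable for any $n$. Neither, then, is the original relation. □

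The proof shows that (A) and (B) by themselves exclude separability. For $N\ge3$ they are therefore equivalent to the relation not being of second degree type.

**Corollary 1.** *Let $N\ge3$. Stochastic dominance of any real degree greater than two is neither separable nor of second degree type. The same holds for DARA dominance and for dominance with respect to all increasing concave exponential utilities.*

*Proof.* Apply Proposition 2. For $u(x)=-(\eta-x)_+^\kappa$, $\kappa>1$, take $q=1/(\kappa-1)$. In the other two cases $u'$ is log-convex, and we take $q=1$. □

Auxiliary variables do not help, even after arbitrary separate transformations of the two outcomes.

**Corollary 2.** *Let $N\ge3$, and let $\succeq$ be admissible and not of second degree type. There are no fixed matrices $M_1,M_2$ and vector functions $f,g$ such that $X\succeq Y$ is equivalent to the solvability of the finite system*

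$$M_1z+M_2y\le f(X)-g(Y),\qquad z\text{ real},\quad y\text{ binary}.$$

*Proof.* The right hand sides for which the system is solvable form a finite union of polyhedra. Every linear inequality in $f(X)-g(Y)$ has the form allowed in Definition 2. □

If the number of scenarios is not fixed, only risk neutrality remains.

**Corollary 3.** *Suppose that a relation between the finitely valued random variables on an atomless probability space satisfies Definition 1 and is separable. Then it is the comparison of means.*

*Proof.* Restriction to three events shows that (A) and (B) cannot both hold. The proof of Proposition 1 applies without change, so the relation is $\succeq^\gamma$ for some $\gamma$. Suppose that $\gamma<1$, and restrict it to $N$ equally likely events. By Proposition 4,

$$\varphi(X,W)=\min_{1\le l\le N}\big(\Lambda_l(X)-\Lambda_l(W)\big)/w_l.$$

Near an outcome $X$ with $x_1<\dots<x_N$, the functions $\Lambda_l$ are linearly independent linear forms. So for each $l$ there is $W$ near $X$ for which the minimum is attained only at $l$. This gives $N$ different gradients. As $N$ is arbitrary, Theorem 1(i) excludes separability. □

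*Remark 1.* None of the requirements of Definition 1 can be omitted. The single utility $-e^{-x}$ gives a separable relation invariant under changes of location, and $-(-x)_+^2$ gives one invariant under changes of scale. First degree dominance is invariant and is described by $\nu$ quantiles, but it involves nonconcave utilities. The comparison on the right of (1) is invariant and risk averse, but is not based on expected utility. Finally, Corollary 1 needs three scenarios: on two equally likely ones, every degree from two upwards reduces to comparing the minimum and the mean.

## 5. Mean–risk models

A functional $f$ is *consistent* with $\succeq$ if $X\succeq Y$ implies $f(X)\ge f(Y)$. It is a *mean–risk functional* if $f(X)=\mu_X-r_X$, where $r_{X+c}=r_X$ for all constants $c$. The functionals in (1) are of this form, and so are

$$\frac{\Lambda_l(X)}{w_l}=\mu_X-\frac{1-\gamma}{w_l}\big(\alpha_l\mu_X-L_X(\alpha_l)\big),\qquad l=1,\dots,\nu.\tag{7}$$

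By the first formula in (4), the functionals (7) are concave.

We say that $f_1,\dots,f_n$ *represent* $\succeq$ on a set $Q$ if, for all $X,Y\in Q$,

$$X\succeq Y\iff f_j(X)\ge f_j(Y)\ \text{ for }j=1,\dots,n.$$

Our lower bounds on $n$ use the classical argument of Dushnik and Miller [6].

**Lemma 4.** *Suppose that $X_i\succeq Y_j$ for all $i\ne j$, and that $f$ is consistent on these outcomes. Then $f(X_i)<f(Y_i)$ for at most one $i$.*

*Proof.* Two such indices would give $f(X_i)<f(Y_i)\le f(X_j)<f(Y_j)\le f(X_i)$. □

**Theorem 3.** (i) *For $0\le\gamma<1$, the least number of functionals representing $\succeq^\gamma$ on all outcomes is $\nu$.*

(ii) *Let $N\ge3$, and let $\succeq$ be admissible and not of second degree type. For every $m$ there is a set of at most $2m$ outcomes on which any representation needs at least $m$ functionals.*

*Proof.* Assertion (ii) follows from Theorem 1(ii) and Lemma 4, with Lemma 3 applied as in the proof of Theorem 2.

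In (i), $\nu$ functionals suffice by Proposition 4. For the lower bound, choose events $E_i$ of probability $\alpha_i$. For $s\ge0$, direct calculation gives

$$\Lambda_l(c-s\mathbb 1_{E_i})=cw_l-s\alpha_i+s(w_i-w_l)_+.$$

Put $s_i=w_i(2-w_i)/\alpha_i$, so that $s_i\ge2-w_i$, and define

$$X_i=2-s_i\mathbb 1_{E_i},\qquad Y_j=2w_j-(w_j^2/\alpha_1)\mathbb 1_{E_1}.$$

Then

$$\Lambda_l(X_i)-w_l^2=(w_l-w_i)(2-w_l-w_i)+s_i(w_i-w_l)_+,$$

$$w_l^2-\Lambda_l(Y_j)=(w_l-w_j)^2.$$

The first expression vanishes for $l=i$. It is positive for $l>i$, and at least $(w_i-w_l)w_l>0$ for $l<i$. Hence $\Lambda_l(X_i)\ge\Lambda_l(Y_j)$, with equality exactly when $i=j=l$. For small $\varepsilon>0$ we therefore have $X_i-\varepsilon\succeq^\gamma Y_j$ if and only if $i\ne j$. Lemma 4 completes the proof. □

Every partial order on $M\ge4$ elements can be represented by $\lfloor M/2\rfloor$ functions [11]. In the worst case, then, third degree dominance on three scenarios needs as many criteria as an arbitrary partial order.

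We now turn to approximate models. For an integer $k\ge2$ and outcomes with values in $[0,1]$, we measure the violation of dominance on this interval by

$$\Delta(X,Y)=\max_{0\le\eta\le1}\big(F_X^{(k+1)}(\eta)-F_Y^{(k+1)}(\eta)\big).$$

It turns out that no choice of consistent criteria improves on fixed targets by more than a constant factor.

**Theorem 4.** *Let $N\ge3$, and let $k\ge2$ be an integer. There is $c>0$, depending only on $k$ and the probabilities, with the following property. For any $n\ge1$ functionals $f_j$ consistent with $\succeq_{(k+1)}$, there are outcomes $X,Y$ with values in $[0,1]$ such that*

$$f_j(X)\ge f_j(Y),\qquad j=1,\dots,n,\tag{8}$$

*and $\Delta(X,Y)\ge c/n^2$. For $f_j(X)=-F_X^{(k+1)}(j/n)$ and outcomes with values in $[0,1]$, condition (8) implies $\Delta(X,Y)\le1/(8n^2)$.*

*Proof.* The function $F_X^{(k+1)}-F_Y^{(k+1)}$ vanishes at $0$, and its derivative has Lipschitz constant at most $1$ on $[0,1]$. The last assertion is thus the usual error bound for linear interpolation.

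For the lower bound we merge scenarios so that $N=3$. We shall construct outcomes whose lower partial moments touch one fixed curve from opposite sides. Define

$$S(z,q;\eta)=p_1(\eta-z_1)_+^k+p_2(\eta-z_2)_+^k+q\eta_+^k,\qquad S_0(\eta)=S(z^0,p_3/2;\eta),$$

where $z^0=(-2,-1)$. For $s\ge0$, consider the two equations in $z$ stating that $S(z,q;\cdot)$ and $S_0$ have the same value and derivative at $\eta=s$. For $s=0$ they have the solution $z^0$, with a nonsingular Jacobian. By the implicit function theorem, there is $s_0\in(0,1)$ such that on $I=[s_0,2s_0]$ they have continuous solutions $x(s)$ for $q=0$ and $y(s)$ for $q=p_3$. We may assume that these are within $1/4$ of $z^0$. Set

$$D_s^-=S_0-S(x(s),0;\cdot),\qquad D_s^+=S(y(s),p_3;\cdot)-S_0.$$

Let $D$ be either of these functions. Then

$$D(\eta)=k\int h(t)(\eta-t)_+^{k-1}\,dt,$$

where $h$ equals $\pm p_1$ on an interval near $-2$, $\pm p_2$ on an interval near $-1$, $p_3/2$ on $[0,\infty)$, and zero elsewhere.

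The equations $D(s)=D'(s)=0$ say that $\rho(t)=h(t)(s-t)^{k-2}$ is orthogonal to affine functions on $(-\infty,s)$. So $\rho$ changes sign at least twice. Hence all three intervals are nonempty and carry the signs $+,-,+$. In particular, $y_1(s)<-2<x_1(s)$.

Let $t_0$ be the left end of the support of $h$. For convex $\psi$ we have $\int_{-\infty}^s\rho\psi\ge0$, with strict inequality unless $\psi$ is affine on $(t_0,s)$. To see this, subtract from $\psi$ its affine interpolant at two points separating the three intervals.

The function $\psi_\eta(t)=(\eta-t)_+^{k-1}/(s-t)^{k-2}$ is convex for $t<s$, because $a_+^{k-1}/b^{k-2}$ is jointly convex for $b>0$. Therefore

$$D(\eta)=k\int_{-\infty}^s\rho\psi_\eta+\frac{p_3}2(\eta-s)_+^k\ge0,$$

with strict inequality for $\eta>t_0$, $\eta\ne s$. Moreover, $D''(s)=p_3$ for $k=2$, while for $k\ge3$

$$D''(s)=k(k-1)(k-2)\int_{-\infty}^s\frac{\rho(t)}{s-t}\,dt>0.$$

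Let $T=k2^{k-1}/p_3$. The quotients $D_s^\pm(\eta)/(\eta-s)^2$ extend continuously to $\eta=s$. By compactness they have a positive lower bound, uniform in $s\in I$, on $[-2,T]$ for $D_s^+$ and on $[0,T]$ for $D_s^-$. Consequently, for some $c_1>0$,

$$D_s^-(\eta)+D_{s'}^+(\eta)\ge c_1(s-s')^2,\qquad s,s'\in I,\quad-2\le\eta\le T.\tag{9}$$

For $\eta\le0$ we have used here that $|\eta-s'|\ge s_0\ge|s-s'|$.

Let $s$ run through $n+1$ equally spaced points of $I$, including its ends, and put

$$X_s=(x_1(s)-\varepsilon,\ x_2(s),\ T),\qquad Y_s=(y_1(s),\ y_2(s),\ 0),\qquad\varepsilon=c_2/n^2.$$

We choose $c_2>0$, independent of $n$, so that $x_1(s)-\varepsilon\ge-2$ on $I$ and $k(T+2)^{k-1}c_2\le c_1s_0^2$.

Then $X_s\succeq_{(k+1)}Y_{s'}$ whenever $s\ne s'$. Indeed, the required inequality is trivial for $\eta\le-2$, and it follows from (9) for $-2\le\eta\le T$. For $\eta\ge T$,

$$\mathbb E(\eta-Y_{s'})_+^k-\mathbb E(\eta-X_s)_+^k\ge p_3T\eta^{k-1}-k(\eta+2)^{k-1}\ge0.$$

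On the other hand, $\mathbb E(s-X_s)_+^k-\mathbb E(s-Y_s)_+^k\ge p_1\varepsilon$.

Finally, apply to all these outcomes the increasing affine map of $[-3,T]$ onto $[0,1]$. By Lemma 4, one of the $n+1$ resulting pairs satisfies (8). Its violation is at least $p_1\varepsilon/(k!(T+3)^k)$. □

## 6. Efficient solutions of convex problems

An outcome $X\in Q$ is *efficient* in $Q$ if there is no $Y\in Q$ with $Y\succeq X$ and $X\not\succeq Y$. To find the efficient elements of a convex set, one need not decide the relation for every pair of outcomes. One might therefore hope that finitely many mean–risk functionals suffice for this more modest purpose. For consistent concave functionals this hope fails in the same cases as before, already for portfolios of two assets.

**Theorem 5.** *Let $N\ge3$, and let $\succeq$ be admissible.*

(i) *If $\succeq$ is of second degree type, every efficient element of a convex set maximizes over this set some convex combination of the functionals (7).*

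(ii) *Otherwise, for any consistent concave mean–risk functionals $f_1,\dots,f_n:\mathbb R^N\to\mathbb R$ there are outcomes $X$ and $Y$ such that $X$ is efficient in the segment joining them, and*

$$f_j(X)<f_j(Y),\qquad j=1,\dots,n.$$

*Proof.* Let $\widehat X$ be efficient for $\succeq^\gamma$ in a convex set $Q$. Consider the vectors $v\in\mathbb R^\nu$ for which some $X\in Q$ satisfies $v_l\le(\Lambda_l(X)-\Lambda_l(\widehat X))/w_l$ for all $l$. They form a convex set containing zero. By Proposition 4, this set does not meet the open positive orthant. A separating hyperplane supplies the weights in (i).

For (ii), properties (A) and (B) hold, and we again merge scenarios so that $N=3$. Suppose that the assertion fails for $f_1,\dots,f_n$. By Fubini's theorem and a shift, there is $x_1<-1$ such that all $f_j$ are differentiable at $X^t=(x_1,0,t)$ for almost every $t$.

Fix $\theta>0$, take $\delta$ from (B), and choose such a $t$ in $(0,\delta)$. The gradients $G^j=\nabla f_j(X^t)$ have nonnegative coordinates with sum one. We claim that for every $u\in\mathcal U$ the vector

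$$g=\big(p_1u'(x_1),\ p_2u'(0),\ p_3u'(t)\big)$$

belongs to the convex cone generated by $G^1,\dots,G^n$.

If not, there is $d$ with $\langle g,d\rangle<0\le\langle G^j,d\rangle$ for all $j$. Adding a small positive constant to $d$ makes all these inequalities strict. For small $\varepsilon>0$, every $f_j$ is then larger at $Y=X^t+\varepsilon d$ than at $X^t$. But $g$ is a supergradient of $\mathbb Eu$ at $X^t$. So $X^t$ is the unique maximizer of $\mathbb Eu$ on the segment, and is efficient. This contradicts our supposition and proves the claim.

By (A), the ratio $g_3/g_2$ can be arbitrarily small. Since the cone has finitely many generators, some $j$ satisfies $G^j_3=0<G_2^j$.

Now let $d=(\theta/p_1,-1/p_2,1/(\delta p_3))$. For sufficiently small $\varepsilon>0$, (3) and (B) give

$$\mathbb Eu(X^t+\varepsilon d)-\mathbb Eu(X^t)\ge\varepsilon\big(\theta u'(-1)-u'(-\delta)+u'(\delta)/\delta\big)\ge0\quad\text{for all }u\in\mathcal U.$$

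Consistency yields $\langle G^j,d\rangle\ge0$, whence $0<G^j_2\le\theta p_2/p_1$. As $\theta$ is arbitrary, infinitely many gradients with third coordinate zero occur on the line $\{X^t\}$.

However, each $f_j$ has at most one such gradient. If its third partial derivative vanishes at $X^t$ and at $X^{t'}$, concavity gives $f_j(X^t)=f_j(X^{t'})$. The tangent plane at $X^t$ then also supports $f_j$ at $X^{t'}$, so the two gradients are equal. This contradiction proves (ii). □

In particular, the sufficient condition for efficiency in [18, Corollary 5] cannot be made necessary for any degree above two by adding finitely many consistent concave mean–risk functionals.

## 7. Conclusions

On a space of at least three scenarios, risk-averse expected utility dominance relations that are invariant under changes of location and scale fall into two classes.

The relations of second degree type are mean–risk models with finitely many criteria. Apart from the comparison of means, they need exactly one criterion for each distinct positive probability of an event. Convex combinations of the criteria (7) generate all efficient solutions of convex problems.

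All other relations, including dominance of every degree above two, cannot be decided by finitely many separable comparisons of any kind. Every finite family of consistent concave mean–risk functionals also misses an efficient portfolio in some problem with two assets. For these relations an exact finite test must process the two outcomes together, as the tests of [13,20] do. For integer degrees and outcomes in $[0,1]$, a model with $n$ consistent criteria leaves a worst-case violation of order at least $n^{-2}$, and lower partial moments at equally spaced targets attain this order.
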